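# Compressive tensor principal component pursuit with t-product measurements: a square-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an $n\times n\times n_3$ tensor, the sum of a low-tubal-rank part and a sparse part, when the measurement operator is itself a t-product. The measurements are the correlations of the data with all cyclic shifts of $q$ Gaussian tensors. Let $N=n^2n_3$. We assume that the low-rank part is nonzero and incoherent, with tubal rank at most a small multiple of $n/\log^2N$, and that the sparse part has random signs and a random support of small density $\rho$. We determine, within a factor $1\pm\varepsilon$, the number $q$ that tensor principal component pursuit needs with its best regularization parameter. If $r_1,\dots,r_{n_3}$ are the ranks of the Fourier slices, the threshold is the least $q\ge 6n\max_k r_k$ such that

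$$\frac1{n_3}\sum_k\sqrt{q-6nr_k}\ \ge\ \sqrt{2\rho n^2\log(1/\rho)}.$$

Under the corresponding incoherence condition, we also determine the threshold for the best frequency weighting of the tensor nuclear norm.

## 1. Introduction

Many high-dimensional data sets are well described by a low-rank component plus a sparse component. Principal Component Pursuit (PCP) separates the two for matrices [1]. The t-product and the t-SVD [2] extend it to third order tensors [3]. Sun, Yue, Wang and Lin [4], following the matrix analysis of [5], studied the compressive version (TCPCP)

$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad \text{s.t.}\quad \mathcal P_Q(L+S)=\mathcal P_Q(L_0+S_0). \tag{1}$$

They take $Q$ to be a Haar-distributed subspace of $\mathbb R^{n\times n\times n_3}$. For tubal rank $r$ and corruption density $\rho$, their sufficient condition is

$$\dim Q\ge C(\rho n^2+nr)\,n_3\log^2(nn_3). \tag{2}$$

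Both norms in (1) are invariant under cyclic shifts of the frontal slices, but the sampling space is not. This suggests a question: *how many measurements does TCPCP need if the sampling operator is also a t-product?*

Such an operator is a bank of convolutions. It needs $n_3$ times less storage than a dense operator with the same number of outputs, and the FFT block-diagonalizes it. It also changes the problem. The low-rank component must be recovered in each frequency from that frequency's measurements, while the sparse component couples all the frequencies.

We answer the question with matching upper and lower bounds, under hypotheses of the same form as in [4]. When all Fourier slices have rank $r$, the threshold is, to leading order,

$$\dim Q=6nrn_3+2\rho N\log(1/\rho).$$

This improves (2), although the operator is far more structured. When the ranks differ, the two costs no longer add, and they follow the square-root law in the abstract.

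### A. Related Work

*1) Compressive demixing.* The bounds of [4], [5] exceed the number of degrees of freedom by a squared logarithm. Tanner and Vary [6] recover a rank-$r$ plus $s$-sparse matrix from $O((nr+s)\log(n^2/s))$ measurements, provided that $r\sqrt s$ is small compared with $n$. Gu and Banerjee [7] give Gaussian width bounds for an estimator that knows the norms of the components. McCoy and Tropp [8] locate the phase transition when the components are independently rotated at random, and in that model the costs add.

For a single component and dense Gaussian measurements, $3r(2n-r)n_3+1$ measurements suffice for tubal rank $r$ [9], and about $2s\log(N/s)$ suffice for sparsity $s\ll N$ [10]. For equal slice ranks, our threshold is the sum of these two counts to leading order. Thus neither the convolutional structure nor the separation costs anything further.

*2) Convolutional measurements.* Random filters were proposed in [11]. Subsampled random convolutions have the restricted isometry property with $O(s\log^2s\log^2N)$ rows [12]. With random subsampling, $O(s\log(N/s))$ rows suffice for recovery when $s\lesssim\sqrt{N/\log N}$ [13]. Block diagonal operators are treated in [14]. These results concern sparse vectors and have unspecified constants. Unlike ours, they are uniform over signals, and [12], [13] use a single filter. We know of no earlier threshold for low-rank plus sparse recovery from convolutions.

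### B. Organization of the Paper

Section 2 fixes notation and Section 3 states the results. Section 4 derives them from four statements proved in the appendices. Section 5 evaluates the thresholds in examples, and Section 6 concludes.

## 2. Notations and Preliminaries

Tensors are real, of size $n\times n\times n_3$ with $n\ge2$, and are denoted by capital letters. Frontal slices $A^{(x)}$ and frequencies $k$ are indexed by $\mathbb Z_{n_3}$. The symbol $\operatorname{Av}$ denotes the average over $k$. We use the unitary Fourier transform

$$\hat A_k=n_3^{-1/2}\sum_xA^{(x)}e^{-2\pi \mathrm i kx/n_3}.$$

The slice $\hat A_k$ has entries in $\mathbb F_k$, where $\mathbb F_k=\mathbb R$ if $k=-k$ and $\mathbb F_k=\mathbb C$ otherwise. Slices $k$ and $-k$ are conjugate, so we always construct just one slice from each pair. The tensor nuclear norm and two auxiliary norms are

$$\|A\|_*=n_3^{-1/2}\sum_k\|\hat A_k\|_*,\qquad \|A\|_{\rm op}=\max_k\|\hat A_k\|,\qquad \|A\|_{\rm sl}=\max_k\|\hat A_k\|_F.$$

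The letter $G$ denotes a tensor with independent $\mathcal N(0,1)$ entries, independent of the data. Its Fourier slices are standard Gaussian over $\mathbb F_k$, and are independent up to conjugation.

**Definition 2.1.** *(Filter)* A filter is a positive sequence $\theta$ with $\theta_k=\theta_{-k}$. The tensor $\theta\circ A$ has Fourier slices $\theta_k\hat A_k$.

**Definition 2.2.** *(T-product sampling space)* The space $Q$ with $q$ generators is the span of all cyclic shifts, along the third mode, of $q$ independent standard Gaussian tensors.

Observing $\mathcal P_QX$ is equivalent to observing the t-product of a $q\times n^2\times n_3$ Gaussian tensor with $X$ reshaped to size $n^2\times1\times n_3$. In the Fourier domain,

$$Q=\{X:\hat X_k\in\operatorname{range}H_k\text{ for all }k\},$$

where the $H_k:\mathbb F_k^q\to\mathbb F_k^{n\times n}$ are standard Gaussian maps, independent up to conjugation. Hence $\dim Q=qn_3$ almost surely for $q\le n^2$. Both $Q$ and $Q^\perp$ are invariant under filters.

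Let the $k$-th Fourier slice of $L_0$ have rank $r_k$ and reduced SVD $U_k\Sigma_kV_k^*$. Write $r=\max_kr_k$ for the tubal rank and $\bar r=\operatorname{Av}r_k$. Define $E$ by $\hat E_k=U_kV_k^*$.

Let $T$ be the space of tensors whose $k$-th Fourier slice lies in $T_k=\{U_kX^*+YV_k^*\}$. The dimension of $T_k$ over $\mathbb F_k$ is $d_k=r_k(2n-r_k)$. The projection $\mathcal P_{T^\perp}$ commutes with filters, and increases neither $\|\cdot\|_{\rm op}$ nor $\|\cdot\|_{\rm sl}$. We write $\Omega$ both for the support of $S_0$ and for the space of tensors supported there.

**Definition 2.3.** *(Incoherence)* The tensor $L_0$ is $\nu$-incoherent for the filter $\theta$ if, for all $i,j$,

$$\operatorname{Av}\|U_k^*e_i\|^2\le\nu,\qquad \operatorname{Av}\|V_k^*e_j\|^2\le\nu,\qquad \|\theta\circ E\|_\infty\le\sqrt{\nu/n}. \tag{3}$$

If no filter is mentioned, then $\theta\equiv1$.

For equal slice ranks and $\theta\equiv 1$, these are the conditions of [3], [4] with $\nu=\mu r/(nn_3)$. They imply $\|\mathcal P_Te\|_F^2\le2\nu$ for every standard basis tensor $e$.

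## 3. Main Result

Our assumptions involve a small constant $c$.

**(H)** The tensor $L_0\ne0$ is fixed, $r\le\nu n$, and $\nu\log^2N\le c$. The entries of $\operatorname{sign}(S_0)$ are independent, equal to $1$ and to $-1$ with probability $\rho/2$ each, and $0<\rho\le c$. The magnitudes of $S_0$ are arbitrary. The space $Q$ is as in Definition 2.2 and is independent of $\operatorname{sign}(S_0)$.

Set

$$D=2\rho n^2\log(1/\rho),\qquad q_*=\min\Big\{z\ge6nr:\ \operatorname{Av}\sqrt{z-6nr_k}\ge\sqrt D\Big\}. \tag{4}$$

The formula can be read as follows. Frequency $k$ spends $6nr_k$ measurements on the low-rank component. The sparse part of a dual certificate can be divided among the frequencies with any amplitudes $w_k$ of average one, and frequency $k$ then spends a further $Dw_k^2$. Eliminating $w$ from the constraints $6nr_k+Dw_k^2\le q$ gives (4).

**Theorem 3.1.** *For every $\varepsilon\in(0,1/2]$ there is $c>0$ such that, under (H), each of the following holds with probability at least $1-N^{-9}$.*

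*(a) If $L_0$ is $\nu$-incoherent and $(1+\varepsilon)q_*\le q\le\sqrt c\,n^2$, then $(L_0,S_0)$ is the unique solution of (1) with*

$$\lambda=\sqrt{\frac{\log(n^2/q)}{2nn_3}}. \tag{5}$$

*(b) If $q\le(1-\varepsilon)q_*$, then there is no $\lambda>0$ for which $(L_0,S_0)$ is a solution of (1).*

The parameter (5) depends only on the dimensions. Since $\max(6nr,D)\le q_*\le6nr+D$, the range in (a) is nonempty for small $c$. Adding generators while keeping $\lambda$ fixed preserves recovery, so the upper limit on $q$ is harmless.

Now consider the frequency-weighted program

$$\min_{L,S}\ n_3^{-1/2}\sum_k\theta_k\|\hat L_k\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad\mathcal P_Q(L+S)=\mathcal P_Q(L_0+S_0), \tag{6}$$

and put $q_\dagger=\max(6nr,\ 6n\bar r+D)$. Jensen's inequality gives $q_\dagger\le q_*$.

**Theorem 3.2.** *For every $\varepsilon\in(0,1/2]$ there is $c>0$ such that, under (H), each of the following holds with probability at least $1-N^{-9}$.*

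*(a) Let $(1+\varepsilon)q_\dagger\le q\le\sqrt c\,n^2$ and $\theta_k^2=(q-6nr_k)/(q-6n\bar r)$. If $L_0$ is $\nu$-incoherent for $\theta$, then $(L_0,S_0)$ is the unique solution of (6) with the parameter (5).*

*(b) If $q\le(1-\varepsilon)q_\dagger$, then there are no filter $\theta$ and $\lambda>0$ for which $(L_0,S_0)$ is a solution of (6).*

The weights in (a) require knowledge of the slice ranks. Part (b) shows that no weighting can replace the tubal rank by the average rank.

## 4. Proof of the Main Result

From now on, $C$ denotes constants depending only on $\varepsilon$. A quantity is $o(1)$ if it is bounded by a function of $(\varepsilon,c)$ that tends to zero with $c$. "With high probability" means with probability at least $1-CN^{-10}$. By (H), $\log^2N\le cn$, and in particular $n\ge1/c$.

As in [4], [5], we build a certificate for the fully observed problem and then upgrade it. Here the certificate must lie close to a prescribed Gaussian tensor in every frequency, and the upgrade must preserve the leading constant.

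### A. Certificate for the TCPCP Problem

Given $t,\tau>0$, $\delta\in(0,1)$ and a filter $\theta$, let $K$ be the compact set of tensors $\Lambda$ such that

$$\begin{aligned}
\mathcal P_T\Lambda&=t\,\theta\circ E, & \|(\widehat{\mathcal P_{T^\perp}\Lambda})_k\|&\le(1-\delta/2)\,t\theta_k\quad\text{for all }k,\\
\mathcal P_\Omega\Lambda&=\tau\operatorname{sign}(S_0), & \|\mathcal P_{\Omega^c}\Lambda\|_\infty&\le(1-\delta/2)\,\tau.
\end{aligned} \tag{7}$$

**Lemma 4.1.** *Suppose that $T\cap\Omega=\{0\}$, that $K\neq\emptyset$, and that*

$$\max_{\Lambda\in K}\langle\Lambda,\Delta\rangle>0\quad\text{for every nonzero }\Delta\in Q^\perp. \tag{8}$$

*Then $(L_0,S_0)$ is the unique solution of (6) with $\lambda=\tau/(t\sqrt{n_3})$.*

The proof is in Appendix A.

### B. Upgrade

**Theorem 4.1.** *(Upgrade) Let $0<\eta<1$ and $q<n^2$. Let $F$ be a fixed tensor with*

$$d_k+\|\hat F_k\|_F^2\le(1-\eta)q\quad\text{for all }k,$$

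*and let $K$ be any fixed compact subset of $F+T^\perp$. Suppose that, with probability at least $1-p$ in $G$, some $\Lambda\in K$ satisfies*

$$\|\Lambda-F-\mathcal P_{T^\perp}G\|_{\rm sl}\le\eta\sqrt q/20.$$

*Then (8) holds with probability at least $1-p-C_0n_3e^{-\eta^2q/C_0}$ in $Q$, where $C_0$ is an absolute constant.*

Gordon's comparison [15] does not apply directly, because the maps $H_k$ are complex. In Appendix B we therefore produce the main term explicitly, by a least squares construction as in [16]. Only the small remainder is handled by a real, blockwise Gordon comparison. Blockwise comparisons of this kind also appear in [17].

### C. Certificate for the Fully Observed Problem

Set

$$\kappa=\frac{\varepsilon^2}{60},\quad\delta=\frac\kappa{20},\quad\tau_0=\sqrt{2\log(n^2/q)},\quad\tau=(1+3\delta)\tau_0,\quad t=2(1+3\delta)\sqrt n. \tag{9}$$

Then $\tau/(t\sqrt{n_3})$ is the parameter (5).

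**Definition 4.1.** A pair of filters $(\theta,w)$ is *admissible* if:

- both take values in $[\kappa,1/\kappa]$, and $\operatorname{Av}\theta_k^2=\operatorname{Av}w_k=1$;
- $6nr_k+Dw_k^2/\theta_k^2\le(1-\kappa)q$ for all $k$;
- either $w\equiv1$ or $\rho\le\nu/\kappa$.

**Proposition 4.1.** *Assume (H) and $q\le\sqrt c\,n^2$. Let $(\theta,w)$ be admissible and let $L_0$ be $\nu$-incoherent for $\theta$. There is a tensor $B$, determined by $\operatorname{sign}(S_0)$, such that with high probability in $(\operatorname{sign}(S_0),G)$:*

*(i) $T\cap\Omega=\{0\}$;*

*(ii) $\tau\|\hat B_k\|_F\le(1+3\delta)\sqrt D\,w_k+o(\sqrt q)$ for all $k$;*

*(iii) some $\Lambda$ satisfying (7) has $\|\mathcal P_{T^\perp}(\Lambda-\tau B-\theta\circ G)\|_{\rm sl}=o(\sqrt q)$.*

The proof is in Appendix C.

### D. Necessary Conditions

**Proposition 4.2.** *Assume (H) and $2n\le q\le\sqrt c\,n^2$. Put $\zeta=\varepsilon/20$ and $q'=q(1+\zeta)/(1-\zeta)$. With high probability, the following holds for all $(\theta,\lambda)$ for which $(L_0,S_0)$ solves (6). There are numbers $0\le\sigma_k\le y_k$, with $(y_k)$ a positive multiple of $(\theta_k)$, such that*

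$$\beta_k^2:=(q'-2nr_k)\sigma_k^2-4nr_ky_k^2\ge0. \tag{10}$$

*If $D\ge\varepsilon q/2$, these numbers can be chosen so that, with $\beta_k\ge 0$,*

$$\sqrt D\le(1+4\zeta)\operatorname{Av}\beta_k, \tag{11}$$

$$\operatorname{Av}(\sigma_kv_k)\le(1+\zeta)(\operatorname{Av}v_k^2)^{1/2}+o(1)\max_kv_k\quad\text{for all }v\ge0. \tag{12}$$

The proof is in Appendix D.

### E. Proof of Theorems 3.1 and 3.2

Let $q_0=q_*$ for Theorem 3.1 and $q_0=q_\dagger$ for Theorem 3.2. In both cases $\max(6nr,D)\le q_0\le6nr+D$.

**(i) An admissible pair.** Suppose that $q\ge(1+\varepsilon)q_0$, so that $q_0\le(1-\varepsilon/2)q$. Let $\theta\equiv1$ for Theorem 3.1, and let $\theta$ be the stated filter for Theorem 3.2. In both cases $\theta_k^2\in[\varepsilon/2,2/\varepsilon]$ and $\operatorname{Av}\theta_k^2=1$.

If $6nr\le\varepsilon q/10$, take $w\equiv1$. Then $\theta_k^2\ge1-\varepsilon/10$, which gives $6nr_k+D/\theta_k^2\le(1-0.3\varepsilon)q$.

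Otherwise $\rho n^2\le D\le q<60nr/\varepsilon$, so $\rho\le\nu/\kappa$. We then choose $w$ as follows.

- For Theorem 3.1, put $z=(1-\varepsilon/4)q$ and take $w_k$ proportional to $\sqrt{z-6nr_k}$. Since $z\ge q_*$, we have $Dw_k^2\le z-6nr_k$. Since $z-6nr_k\in[\varepsilon q/4,q]$, we have $w_k\in[\sqrt\varepsilon/2,2/\sqrt\varepsilon]$.
- For Theorem 3.2, take $w_k=\theta_k^2$. Then
$$q-6nr_k-D\theta_k^2=(q-6nr_k)\frac{q-6n\bar r-D}{q-6n\bar r}\ge\frac{\varepsilon^2q}4.$$

In every case $(\theta,w)$ is admissible.

**(ii) Recovery.** Take $B$ from Proposition 4.1 and set $F=tE+\theta^{-1}\circ\mathcal P_{T^\perp}(\tau B)$. By part (ii) of that proposition,

$$d_k+\|\hat F_k\|_F^2\le(1+3\delta)^2\big(6nr_k+Dw_k^2/\theta_k^2\big)+o(q)\le(1-\kappa/2)q.$$

Condition on $\operatorname{sign}(S_0)$ and apply Theorem 4.1 to $\theta^{-1}\circ K$, with $\eta=\kappa/2$. By part (iii) of the proposition, its hypothesis holds with a value of $p$ whose expectation over $\operatorname{sign}(S_0)$ is at most $CN^{-10}$. The other error term is negligible because $q\ge6n\ge6c^{-1}\log^2N$.

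As $Q^\perp$ is invariant under filters, (8) for $\theta^{-1}\circ K$ implies (8) for $K$. Lemma 4.1 now proves part (a) of both theorems.

**(iii) Failure.** A solution remains a solution when generators are added. We may therefore take $q=\lfloor(1-\varepsilon)q_0\rfloor$, which lies between $3n$ and $\sqrt c\,n^2$. Work on the event of Proposition 4.2, and suppose that $(L_0,S_0)$ is a solution.

At a frequency of rank $r$, (10) and $\sigma_k\le y_k$ give $q'\ge6nr$. Since $q'\le(1-\varepsilon/2)q_0$, we get $D\ge q_0-6nr\ge\varepsilon q/2$. Hence (11) and (12) apply.

For Theorem 3.2, (10) gives $\beta_k\le\sigma_k\sqrt{q'-6nr_k}$. Then (11) and (12) yield

$$\sqrt D\le(1+7\zeta)\sqrt{q'-6n\bar r}. \tag{13}$$

For Theorem 3.1, all the $y_k$ equal one number $y$. Consider the function $\sigma\mapsto((q'-2nr_k)\sigma^2-4nr_ky^2)^{1/2}$. It is concave where defined on $\sigma\ge0$, and its slope at $y$ is

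$$\frac{q'-2nr_k}{\sqrt{q'-6nr_k}}\ge\sqrt{q'}.$$

Therefore

$$\beta_k\le y\sqrt{q'-6nr_k}-(y-\sigma_k)\sqrt{q'}.$$

This also holds when $q'=6nr_k$, because then $\sigma_k=y$. Let $A=\operatorname{Av}\sqrt{q'-6nr_k}$. Since $A\le\sqrt{q'}$, averaging gives $\operatorname{Av}\beta_k\le A\operatorname{Av}\sigma_k$. Using (11), and (12) with $v\equiv1$, we obtain

$$\sqrt D\le(1+7\zeta)\operatorname{Av}\sqrt{q'-6nr_k}. \tag{14}$$

Together with $q'\ge6nr$, each of (13) and (14) implies, for the corresponding theorem,

$$q_0\le(1+7\zeta)^2q'\le(1+\varepsilon)q<q_0.$$

This contradiction proves part (b) of both theorems. ∎

## 5. Examples

**Equal ranks.** If $r_k\equiv r$, then $q_*=q_\dagger=6nr+D$. The costs add, and weighting does not help.

**Static background.** If all frontal slices of $L_0$ coincide, then only $r_0$ is nonzero. For $n_3\ge2$,

$$\max(6nr,D)\le q_*\le\max\big(6nr,\ (1-1/n_3)^{-2}D\big).$$

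For long tubes, the cheaper component therefore needs almost no additional generators.

**Half of the frequencies.** Suppose that half of the slices have rank $r$ and the others vanish. Then $q_*=6nr$ for $D\le3nr/2$, and otherwise

$$q_*=\Big(\sqrt D+\frac{3nr}{2\sqrt D}\Big)^2.$$

At $D=3nr$ we have $q_\dagger=6nr$, $q_*=6.75nr$ and $6nr+D=9nr$, so the three expressions differ at leading order.

## 6. Conclusion

Under (H) and incoherence, t-product measurements suffice for TCPCP, and (4) gives the number of generators required to leading order. Frequency weights lower the threshold to $q_\dagger$ and no further. The results do not cover tubal rank proportional to $n$ or large corruption densities, where we expect different formulas.

## Appendix A. Proof of Lemma 4.1

Let $(\Delta_L,\Delta_S)$ be a nonzero feasible perturbation, so that $\Delta=\Delta_L+\Delta_S\in Q^\perp$. Fix $\Lambda\in K$. By the subgradient inequalities for the two norms, $t\sqrt{n_3}$ times the increase of the objective is at least

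$$\langle\Lambda,\Delta\rangle+\frac\delta2\Big(t\sum_k\theta_k\|(\widehat{\mathcal P_{T^\perp}\Delta_L})_k\|_*+\tau\|\mathcal P_{\Omega^c}\Delta_S\|_1\Big).$$

If $\Delta\ne0$, then (8) makes this positive for some $\Lambda$. If $\Delta=0$, it is positive unless $\Delta_L=-\Delta_S\in T\cap\Omega=\{0\}$. ∎

## Appendix B. Proof of Theorem 4.1

We may assume that $\eta q\ge16$ and $K\neq\emptyset$. Put $\gamma^2=\eta/2$ and $q_2=\lceil\eta q/4\rceil$. An event is called *negligible* if its probability is at most $C_1e^{-\eta^2q/C_1}$ for an absolute constant $C_1$. We discard a bounded number of such events per frequency.

**(i) The main term.** Fix $k$, put $x=q-d_k$, and condition on $\mathcal P_{T_k}H_k$. This map is almost surely onto $T_k$, so $T\cap Q^\perp=\{0\}$. Split its kernel orthogonally into subspaces $V_1,V_2,V_3$ of dimensions $x-q_2-1$, $q_2$ and $1$. The map $\mathcal P_{T_k^\perp}H_k$ is still standard Gaussian.

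Write $\mathcal P_{T_k^\perp}\hat F_k=f e$, where $f\ge0$ and $e\in T_k^\perp$ is a unit vector. Let $h=\mathcal P_{V_1}H_k^*e$, and set

$$u_0=(\mathcal P_{T_k}H_k)^+\mathcal P_{T_k}\hat F_k,\qquad u_1=fh/\|h\|^2.$$

By the inverse Wishart law, $\|u_0\|^2=\|\mathcal P_{T_k}\hat F_k\|_F^2/\chi$, where $\chi$ is distributed as the squared norm of a standard Gaussian vector in $\mathbb F_k^{x+1}$. Outside a negligible event, both $\chi$ and $\|h\|^2$ are at least $x-\eta q/2$. Then

$$\|u_0\|^2+\|u_1\|^2\le\frac{x-\eta q}{x-\eta q/2}\le1-\gamma^2.$$

Choose $u_3\in V_3$, depending only on $\mathcal P_{T_k}H_k$ and $h$, so that $u=u_0+u_1+u_3$ has $\|u\|^2=1-\gamma^2$.

Condition also on $h$. The vector $H_ku-\hat F_k$ is then a sum of three independent isotropic Gaussian vectors, with scales $\|u_0\|$, $\|u_1\|$ and $\|u_3\|$. The first and third lie in $T_k^\perp$, and the second lies in $T_k^\perp\cap e^\perp$. We add and subtract an independent Gaussian coordinate along $e$ in the second vector.

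Doing this in every frequency produces $\Lambda_1\in Q$ of the form

$$\Lambda_1=F+\sqrt{1-\gamma^2}\,\mathcal P_{T^\perp}G_1+R_1,\qquad R_1\in T^\perp, \tag{15}$$

where $G_1$ is standard Gaussian. Outside negligible events, $\|R_1\|_{\rm sl}\le\eta\sqrt q/20$.

**(ii) The unused directions.** For each class $b=\{k,-k\}$, let $\Delta_b$ denote the part of a tensor $\Delta$ with Fourier support in $b$. Apply $H_k$ to an orthonormal basis of $V_2$. This gives $q_2$ independent standard Gaussian vectors in the *real* space $\{\Delta_b:\Delta\in T^\perp\}$. They belong to $Q$ and are independent of $(\Lambda_1,G_1)$. Let $A_b$ be the real linear map on $\mathbb R^{q_2}$ that has these vectors as columns.

**(iii) Comparison.** We use Gordon's theorem [15] in the following form. Let $X$ and $Y$ be continuous centered Gaussian processes on a product of two compact sets. Suppose that

$$\mathbb EX_{\Delta,y}X_{\Delta',y'}\ge\mathbb EY_{\Delta,y}Y_{\Delta',y'},$$

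with equality when $\Delta=\Delta'$. Then, for every continuous $\psi$, the variable $\min_\Delta\max_y(X+\psi)$ stochastically dominates $\min_\Delta\max_y(Y+\psi)$.

Condition on $\Lambda_1$. Let $\Delta$ range over the unit sphere of $T^\perp$, and let each $y_b$ range over the sphere of radius $\gamma$ in $\mathbb R^{q_2}$. With new independent standard Gaussians $z_b\in\mathbb R$, $g_b\in\mathbb R^{q_2}$ and $G_2$, put

$$X_{\Delta,y}=\sum_b\big(\langle A_by_b,\Delta_b\rangle+\gamma z_b\|\Delta_b\|_F\big),\qquad Y_{\Delta,y}=\sum_b\|\Delta_b\|_F\langle g_b,y_b\rangle-\gamma\langle G_2,\Delta\rangle,$$

$$\psi(\Delta)=\max_{\Lambda\in K}\langle\Lambda-\Lambda_1,\Delta\rangle-\frac{\gamma\sqrt{q_2}}4\sum_b\|\Delta_b\|_F.$$

The difference of the covariances is

$$\sum_b\big(\gamma^2-\langle y_b,y_b'\rangle\big)\big(\|\Delta_b\|_F\|\Delta_b'\|_F-\langle\Delta_b,\Delta_b'\rangle\big).$$

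It is nonnegative and vanishes when $\Delta=\Delta'$, so the theorem applies.

The tensor $G=\sqrt{1-\gamma^2}\,G_1+\gamma G_2$ is standard Gaussian. Outside an event of probability $p$ and the negligible events, (15) gives $\Lambda\in K$ with

$$\|(\Lambda-\Lambda_1-\gamma\mathcal P_{T^\perp}G_2)_b\|_F\le\sqrt2\,\eta\sqrt q/10\quad\text{for all }b.$$

Also, $\|g_b\|\ge\frac34\sqrt{q_2}$ outside a negligible event. Taking $y_b=\gamma g_b/\|g_b\|$, we obtain

$$\max_yY_{\Delta,y}+\psi(\Delta)\ge\Big(\frac{\gamma\sqrt{q_2}}2-\frac{\sqrt2\,\eta\sqrt q}{10}\Big)\sum_b\|\Delta_b\|_F>0,$$

because $\gamma\sqrt{q_2}/2\ge\eta\sqrt q/(4\sqrt2)$. Hence, with the stated probability, $\min_\Delta\max_y(X+\psi)>0$ and $z_b\le\sqrt{q_2}/4$ for all $b$.

**(iv) Conclusion.** Let $0\ne\Delta\in Q^\perp$ and $\Delta'=\mathcal P_{T^\perp}\Delta$. Then $\Delta'\neq0$, and $\Delta'$ is orthogonal to the range of every $A_b$. By (iii), $\max_{\Lambda\in K}\langle\Lambda-\Lambda_1,\Delta'\rangle>0$. Since $\Lambda_1\in Q$ and $\Lambda-\Lambda_1\in T^\perp$, we have $\langle\Lambda-\Lambda_1,\Delta'\rangle=\langle\Lambda,\Delta\rangle$. This proves (8). ∎

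## Appendix C. Proof of Proposition 4.1

Call a centered random tensor $X$ *$a$-regular* if it has one of two forms:

- $X=M\xi$, where $M$ is linear, $\|M\|\le a$, and $\xi$ has independent centered coordinates in $[-1,1]$;
- $X$ is an $a$-Lipschitz function of $G$.

For such $X$, the variable $\langle A,X\rangle$ is sub-Gaussian with variance proxy $a^2\|A\|_F^2$. Moreover, for any fixed seminorm $f\le\|\cdot\|_F$, with probability at least $1-N^{-20}$,

$$f(X)\le\mathbb Ef(X)+Ca\sqrt{\log N},\qquad\|X\|_{\rm op}\le Ca\sqrt n. \tag{16}$$

The first bound is Gaussian or convex concentration [18]. The second follows from a net of size $e^{Cn}$ in each frequency.

Admissibility gives $q\ge6n$. Averaging $\sqrt D\,w_k\le\sqrt q\,\theta_k$ gives $q\ge D\ge\rho n^2$. Hence $\tau_0^2\le2\min(\log n,\log(1/\rho))$ and $\tau_0^2\rho n^2\le D\le q$. Together with (H) and $q\le\sqrt c\,n^2$, this shows that

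$$\frac1\tau,\quad\rho\tau^8,\quad\frac{\tau^8\log N}n,\quad\tau^2\nu\log N,\quad\frac{\tau^2\log N}q,\quad\frac{\rho n^2}q\quad\text{are all }o(1). \tag{17}$$

We need three lemmas.

**Lemma C.1.** *Let $\mathcal F_{ij}$ be independent $\sigma$-fields. Suppose that, given all of them, $X$ is $C$-regular with independent tubes, and the law of tube $(i,j)$ depends only on $\mathcal F_{ij}$. If $\mathbb E|\hat X_k(i,j)|^2\le v_k\le C$ for all $i,j,k$, then with high probability, for all $k$,*

$$\|\hat X_k\|_F\le n\sqrt{v_k}+C\sqrt{\log N},\qquad\|\hat X_k\|\le C\sqrt n\,\big(v_k+n^{-1}\log N\big)^{1/8}.$$

*Proof.* Fix $k$. The conditional variances $s_{ij}$ of the entries of $\hat X_k$ are independent and bounded by $C$. By Bernstein's inequality, $(\sum s_{ij})^{1/2}\le n\sqrt{v_k}+C\sqrt{\log N}$, and all row and column sums of $(s_{ij})$ are at most $C(nv_k+\log N)$. The first claim now follows from (16).

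Latała's theorem [19] states that a matrix with independent centered entries $x_{ij}$ has expected spectral norm at most

$$C\Big[\max_i\Big(\sum_j\mathbb E|x_{ij}|^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E|x_{ij}|^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb E|x_{ij}|^4\Big)^{1/4}\Big].$$

Here the conditional sixth moments are bounded, so by Cauchy–Schwarz the conditional fourth moments are at most $C\sqrt{s_{ij}}$. Their sum is at most $Cn(\sum s_{ij})^{1/2}$. Latała's theorem and (16) give the second claim. ∎

The next lemma moves the spectrum of the sign tensor to the profile $w$, without changing the tensor on $\Omega$.

**Lemma C.2.** *There is a tensor $B$ with $\mathcal P_\Omega B=\operatorname{sign}(S_0)$ and the following properties. Each tube of $B$ depends only on the same tube of $\operatorname{sign}(S_0)$. Given $\Omega$, the tensor $B$ is $C$-regular. Finally,*

$$\mathbb E|\hat B_k(i,j)|^2\le\rho\,(w_k+o(1))^2,$$

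*and $\|\mathcal P_{\Omega^c}B\|_\infty\le1-\kappa/2$ with high probability.*

*Proof.* If $w\equiv1$, take $B=\operatorname{sign}(S_0)$. Otherwise $\rho\log^2N\le c/\kappa=o(1)$.

Work in one tube, with entries $s_x$ of $\operatorname{sign}(S_0)$ and indicators $\omega_x=|s_x|$. Let $a(x)=\operatorname{Av}w_ke^{2\pi\mathrm ikx/n_3}$. Then $a(0)=1$ and $\|a\|_2\le C$. Subtracting $\kappa$ from every $w_k$ shows that $|a(x)|\le1-\kappa$ for $x\ne0$. Let $a'$ be $a$ with its value at $0$ replaced by zero. Put $v=\kappa^2/(200\log N)$ and define

$$V_x=\sum_y\omega_ya'(x-y)^2-\max_y\omega_ya'(x-y)^2,\qquad m_x=\min(1,\ \omega_x+V_x/v),$$

$$B_x=s_x+(1-m_x)\sum_ya'(x-y)s_y.$$

The mask $m$ depends only on $\Omega$. Thus, given $\Omega$, the tensor $B$ is a linear function of the signs, of norm at most $1+\max_k|w_k-1|$. On $\Omega$ we have $m_x=1$ and $B_x=s_x$.

Now let $x\notin\Omega$. If $m_x=1$, then $B_x=0$. If $m_x<1$, the largest term of $\sum_ya'(x-y)s_y$ has modulus at most $1-\kappa$, and the squares of the other terms sum to less than $v$. By Hoeffding's inequality, $|B_x|\le1-\kappa/2$ except with probability $2N^{-25}$.

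It remains to bound the spectrum. Write $B=a*s-R$, where $R_x=m_x(a'*s)_x$. The $k$-th Fourier coefficient of $a*s$ has second moment $\rho w_k^2$. Averaging over the signs and using shift invariance gives

$$\mathbb E|\hat R_k|^2=\rho\,\mathbb E\big[|\Psi|^2\mid\omega_0=1\big],\qquad\Psi=\sum_xe^{-2\pi\mathrm ikx/n_3}a'(x)m_x.$$

Changing $\omega_y$ changes $m_x$ by at most $a(x-y)^2/v$. The Efron–Stein inequality and Young's convolution inequality therefore give

$$\operatorname{Var}(\Psi\mid\omega_0=1)\le\frac\rho{v^2}\sum_y\Big(\sum_x|a(x)|\,a(x-y)^2\Big)^2\le\frac{\rho\|a\|_2^6}{v^2}.$$

For the mean, note that $\bar m=\mathbb Em_x$ does not depend on $x$ and is at most $C\rho/v$. Fix $x\ne0$ and let $M_x=\max_{y\ne0}\omega_ya'(x-y)^2$, so that $\mathbb EM_x\le C\rho$. Switching $\omega_0$ from $0$ to $1$ increases $V_x$ by

$$\min(a(x)^2,M_x)\le|a(x)|\sqrt{M_x}.$$

Hence $|\mathbb E[m_x\mid\omega_0=1]-\bar m|\le C|a(x)|\sqrt\rho/v$, and

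$$|\mathbb E[\Psi\mid\omega_0=1]|\le\bar m\,|w_k-1|+C\sqrt\rho/v\le C\sqrt\rho/v.$$

Altogether, $\mathbb E|\hat R_k|^2\le C\rho^2\log^2N=o(\rho)$. ∎

Let $\vartheta=\|\mathcal P_\Omega\mathcal P_T\|$. The matrix Bernstein inequality [20] and $\|\mathcal P_Te\|_F^2\le2\nu$ give, with high probability,

$$\vartheta^2\le2\rho+C\nu\log N.$$

By (17), $\tau\vartheta=o(1)$. This proves part (i) of the proposition. We may also define

$$\mathcal N=(\mathcal P_T\mathcal P_{\Omega^c}\mathcal P_T)^{-1}\mathcal P_T,\qquad \mathcal J=\mathcal P_{\Omega^c}\mathcal N,$$

with the inverse taken on $T$. Then $\|\mathcal N\|\le2$ and $\mathcal P_T\mathcal J=\mathcal P_T$.

**Lemma C.3.** *With high probability there is $W$, supported on $\Omega^c$, such that $\mathcal P_TW=\theta\circ E$ and*

$$\sqrt n\,\|W\|_\infty=o(1),\qquad\|\mathcal P_{T^\perp}W\|_{\rm op}=o(1),\qquad\|\mathcal P_{T^\perp}W\|_{\rm sl}=o(\sqrt r).$$

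*Proof.* We use the golfing scheme [21], [1], with a first batch that contains almost every entry. Let $\ell=\lceil4\log_2N\rceil$ and $p_0=1-2\rho$. Let $p_1=\dots=p_\ell$ satisfy $(1-p_1)^\ell=1/2$, so that $p_1\ge1/(2\ell)$. We may realize $\Omega^c$ as the union of independent Bernoulli sets $\Gamma_j$ of densities $p_j$. Put $Z_0=\theta\circ E$ and

$$X_j=(p_j^{-1}\mathcal P_{\Gamma_j}-\mathcal I)Z_j,\qquad Z_{j+1}=-\mathcal P_TX_j,\qquad W=\sum_{j=0}^\ell(Z_j+X_j)+\mathcal JZ_{\ell+1}.$$

Then $W$ is supported on $\Omega^c$, and $\mathcal P_TW=Z_0$ by telescoping.

The tensor $Z_j\in T$ is independent of $\Gamma_j$, and $p_j\ge\nu\log N$. So with high probability, for all $j$,

$$\begin{aligned}
\|Z_{j+1}\|_F&\le C\sqrt{\nu\log N/p_j}\;\|Z_j\|_F,\\
\|Z_{j+1}\|_\infty&\le C\sqrt{\nu\log N/p_j}\;\|Z_j\|_\infty,\\
\|X_j\|_{\rm op}&\le C\big(\sqrt{n\log N/p_j}+\log N/p_j\big)\|Z_j\|_\infty,\\
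\|X_j\|_{\rm sl}&\le\sqrt{(1-p_j)/(p_jn_3)}\,\|Z_j\|_F+C\sqrt{\log N}\,\|Z_j\|_\infty/p_j.
\end{aligned}$$

The first three lines are the matrix and scalar Bernstein inequalities. The first two use $\|\mathcal P_Te\|_F^2\le2\nu$, and the third is applied in each frequency, with variance parameter at most $n\|Z_j\|_\infty^2/p_j$. The last line is (16).

For small $c$, both norms of $Z_j$ at least halve at each step. Since $\|Z_0\|_F^2\le rn_3$, we get $\|\mathcal JZ_{\ell+1}\|_F\le2N^{-3}$. Summing over $j$ and using (3), both $\sqrt n\|W\|_\infty$ and $\|\mathcal P_{T^\perp}W\|_{\rm op}$ are at most $C\sqrt\nu\log N=o(1)$.

Finally, $p_0\ge1/2$ gives $\|Z_1\|_F^2\le Crn_3\nu\log N$. Therefore

$$\sum_j\|X_j\|_{\rm sl}\le C\big(\sqrt\rho+\sqrt\nu\log N\big)\sqrt r+C\sqrt{\nu/n}\,\log^{3/2}N=o(\sqrt r).\qquad∎$$

**Proof of (ii).** Apply Lemma C.1 to $B$, with $\mathcal F_{ij}$ generated by the support in tube $(i,j)$. With (17) and $\tau_0^2\rho n^2\le D$, this gives (ii). It also gives $\|\tau B\|_{\rm op}=o(\sqrt n)$.

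**Proof of (iii).** The entries of $G'=\theta\circ G$ are standard normal, because $\operatorname{Av}\theta_k^2=1$. Define $R$ entrywise by

$$R_e=\begin{cases}G'_e,&|B_e|>\delta,\\ \operatorname{sign}(G'_e)\,(|G'_e|-\tau_0)_+,&|B_e|\le\delta,\end{cases}$$

and put

$$Y=\tau B+G'-R,\qquad\Lambda=Y-\mathcal JY+tW.$$

On $\Omega$ we have $Y=\tau\operatorname{sign}(S_0)$, so $\Lambda$ satisfies both equalities in (7). Off $\Omega$,

$$|Y_e|\le\max\big((1-\kappa/2)\tau,\ \tau_0+\delta\tau\big)\le(1-\delta)\tau.$$

*The term $R$.* Given $\operatorname{sign}(S_0)$, the tensor $R$ is an odd $C$-Lipschitz function of $G$ with independent tubes. The Gaussian Poincaré inequality gives

$$\mathbb E|\hat R_k(i,j)|^2\le C\big(\mathbb P(|B_e|>\delta)+\mathbb P(|G_e'|>\tau_0)\big)\le C\Big(\rho+\frac q{n^2\tau_0}\Big)=o(q/n^2).$$

Here we used $\mathbb EB_e^2\le C\rho$, which follows from Lemma C.2, shift invariance and Parseval's identity. By Lemma C.1, $\|R\|_{\rm sl}=o(\sqrt q)$ and $\|R\|_{\rm op}=o(\sqrt n)$.

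*The term $\mathcal JY$.* Let $X$ be either $\tau B$, conditioned on $\Omega$, or $G'-R$, conditioned on $\operatorname{sign}(S_0)$. In each case $X$ is $C\tau$-regular and $\mathcal J$ is fixed. Since $\|\mathcal J^*e\|_F\le2\sqrt{2\nu}$, with high probability

$$\|\mathcal JX\|_\infty\le C\tau\sqrt{\nu\log N}=o(1).$$

Next, $\mathcal P_{T^\perp}\mathcal JX=-\mathcal P_{T^\perp}X'$, where $X'=\mathcal P_\Omega\mathcal NX$. The tensor $X'$ is $C\tau\vartheta$-regular and supported on $\Omega$, so its covariance is at most $C\tau^2\vartheta^2\mathcal P_\Omega$. With high probability $|\Omega|\le2\rho N+C\log N$, and then the conditional second moment satisfies

$$\mathbb E\|\hat X'_k\|_F^2\le C\tau^2\vartheta^2|\Omega|/n_3=o(q).$$

By (16), $\|X'\|_{\rm sl}=o(\sqrt q)$ and $\|X'\|_{\rm op}\le C\tau\vartheta\sqrt n=o(\sqrt n)$.

*Collecting the terms.* The entrywise bounds give $\|\mathcal P_{\Omega^c}\Lambda\|_\infty\le(1-\delta)\tau+o(1)\le(1-\delta/2)\tau$. Moreover,

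$$\mathcal P_{T^\perp}(\Lambda-\tau B-G')=\mathcal P_{T^\perp}(tW-R-\mathcal JY).$$

Since $q\ge6nr$, this tensor has $\|\cdot\|_{\rm sl}=o(\sqrt q)$ and $\|\cdot\|_{\rm op}=o(\sqrt n)$. Finally, $\mathbb E\|\hat G_k\|=(2+o(1))\sqrt n$ over both fields [22]. By (16),

$$\|(\widehat{\mathcal P_{T^\perp}\Lambda})_k\|\le(2+o(1))\sqrt n\,\theta_k\le(1-\delta/2)t\theta_k.$$

Thus $\Lambda$ satisfies (7), and (iii) follows. ∎

## Appendix D. Proof of Proposition 4.2

Write $M=\operatorname{sign}(S_0)$. If $(L_0,S_0)$ solves (6), then the two terms of the objective have a common subgradient in $Q$. After rescaling this subgradient and $\theta$ by positive constants, we obtain $\Lambda\in Q$ with

$$\mathcal P_{T_k}\hat\Lambda_k=\theta_k\hat E_k,\qquad\|\hat\Lambda_k\|\le\theta_k,\qquad\|\Lambda\|_\infty\le1,\qquad\langle\Lambda,M\rangle=|\Omega|. \tag{18}$$

Write $\hat\Lambda_k=H_ku_k$ and $\sigma_k=\|u_k\|$. None of the events below depends on $\theta$, $\lambda$ or $\Lambda$.

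**(i) The spectral constraint.** With high probability, for all $k$ and all $u\in\mathbb F_k^q$,

$$\tfrac n2\|u\|\le\|H_ku\|_F\le2n\|u\|,\qquad\|H_ku\|\ge(2-\zeta)\sqrt n\,\|u\|. \tag{19}$$

The first statement is the usual singular value bound, since $q=o(n^2)$.

For the second, let $f$ be the average of the largest $\lceil\alpha n\rceil$ singular values of a matrix. By the quarter-circle law [22], we can choose $\alpha=\alpha(\zeta)>0$ such that $\mathbb Ef(H_ku)\ge(2-\zeta/3)\sqrt n$ for unit $u$. The function $f$ is $(\alpha n)^{-1/2}$-Lipschitz, so

$$\mathbb P\big(f(H_ku)<(2-2\zeta/3)\sqrt n\big)\le e^{-\alpha\zeta^2n^2/18}.$$

Take a union bound over a net of mesh $\zeta\sqrt\alpha/6$, which has $C^q$ points. The first statement in (19) extends the bound from the net to the whole sphere.

It follows that $\sigma_k\le y_k:=\theta_k/((2-\zeta)\sqrt n)$.

**(ii) The tangent constraint.** If some $d_k>q$, then almost surely $\hat E_k$ is not in the range of $\mathcal P_{T_k}H_k$, and (18) is impossible. So assume that $d_k\le q$ for all $k$, and put $x_k=(1+\zeta)q-d_k$.

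Decompose $u_k=\theta_ku_k^0+u_k'$ orthogonally, where $u_k^0=(\mathcal P_{T_k}H_k)^+\hat E_k$ and $u_k'$ lies in the kernel of $\mathcal P_{T_k}H_k$. By the inverse Wishart law, $\|u_k^0\|^2\ge r_k/x_k$ with high probability. Using $d_k\ge2(1-\zeta)nr_k$ and $(2-\zeta)^2\ge4(1-\zeta)$, we get

$$0\le x_k\|u_k'\|^2\le x_k\sigma_k^2-\theta_k^2r_k\le(1-\zeta)\big[(q'-2nr_k)\sigma_k^2-4nr_ky_k^2\big]. \tag{20}$$

This proves (10).

From now on assume that $D\ge\varepsilon q/2$. Then $D\ge\varepsilon n$, which forces $\rho\ge n^{-2}$ and $\rho n^2\ge\varepsilon n/(4\log n)$. In particular, $\log N=o(\rho n^2)$. Hence, with high probability,

$$|\Omega|\ge(1-\zeta)\rho N,\qquad\|\hat M_k\|_F\le(1+\zeta)n\sqrt\rho,\qquad|\langle\hat E_k,\hat M_k\rangle|\le C\sqrt{r_k\log N}.$$

Given $M$, let $e_k\in T_k^\perp$ be a unit vector of which $\mathcal P_{T_k^\perp}\hat M_k$ is a multiple. The vector $H_k^*e_k$ is standard Gaussian and independent of $\mathcal P_{T_k}H_k$. With high probability, its component along $u_k^0$ is at most $C\sqrt{\log N}$, and its projection onto the kernel of $\mathcal P_{T_k}H_k$ has squared norm at most $x_k$. By (20),

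$$|\langle e_k,\hat\Lambda_k\rangle|\le\beta_k+C\sigma_k\sqrt{\log N},\qquad\theta_k\sqrt{r_k}\le\sqrt{2q}\,\sigma_k.$$

Split $\langle\Lambda,M\rangle=|\Omega|$ into its parts in $T$ and $T^\perp$, and divide by $n_3n\sqrt\rho$. The bounds above give

$$(1-\zeta)n\sqrt\rho\le(1+\zeta)\operatorname{Av}\beta_k+o(\sqrt q)\operatorname{Av}\sigma_k. \tag{21}$$

**(iii) The entrywise constraint.** Put $\tau_1=\sqrt{2\log(1/\rho)}$. For a conjugate-symmetric family $u=(u_k)$, let $Hu$ be the tensor with slices $H_ku_k$, and let

$$s(u)=\big(\operatorname{Av}\min(\|u_k\|,\tau_1^2)^2\big)^{1/2}.$$

We claim that with high probability

$$\|Hu\|_\infty\le1\quad\Longrightarrow\quad \operatorname{Av}\|u_k\|^2\le4\ \text{ and }\ s(u)\le(1+\zeta)/\tau_1. \tag{22}$$

The first conclusion follows from (19) and $\|Hu\|_F^2\le N$. So $u$ lies in a ball of radius $2\sqrt{n_3}$ in a real space of dimension $qn_3$. Take a net of this ball with mesh $\rho\sqrt{n_3}$ and at most $(5/\rho)^{qn_3}$ points. Let $\phi$ denote the Euclidean distance to the cube $[-1,1]^N$. If the second conclusion fails, then some net point $u'$ satisfies

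$$s(u')\ge(1+\zeta/2)/\tau_1,\qquad\phi(Hu')\le2\rho\sqrt N.$$

Fix a net point satisfying the first inequality. In distribution, $Hu'$ is the sum of an independent centered Gaussian tensor and the tensor $X$ with slices $\min(\|u_k'\|,\tau_1^2)\hat G_k$. Anderson's inequality [23] says that translating a symmetric convex set cannot increase its centered Gaussian measure. Therefore

$$\mathbb P\big(\phi(Hu')\le2\rho\sqrt N\big)\le\mathbb P\big(\phi(X)\le2\rho\sqrt N\big).$$

Every entry of $X$ has variance $s(u')^2$. So, for small $\rho$ and a standard normal $g$,

$$\mathbb E\phi(X)^2\ge N\tau_1^{-2}\,\mathbb P\Big(|g|>\frac{\tau_1}{1+\zeta/2}+1\Big)\ge N\rho^{1-\zeta/2}.$$

The variable $\phi(X)$ is a $\tau_1^2$-Lipschitz function of $G$, so its variance is at most $\tau_1^4=o(N\rho)$. Hence $\mathbb E\phi(X)\ge0.9\,(N\rho^{1-\zeta/2})^{1/2}$, and Gaussian concentration gives

$$\mathbb P\big(\phi(X)\le2\rho\sqrt N\big)\le\exp\big(-N\rho^{1-\zeta/2}/(8\tau_1^4)\big).$$

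Since $q\le2D/\varepsilon$, the logarithm of the size of the net is at most $CN\rho\log^2(1/\rho)$. For small $\rho$, the union bound is therefore at most $e^{-N\rho}$. This proves (22).

**(iv) Conclusion.** By (22),

$$\tau_1\operatorname{Av}(\sigma_k-\tau_1^2)_+\le\tau_1^{-1}\operatorname{Av}\sigma_k^2\le4/\tau_1=o(1).$$

Now multiply all $\sigma_k$, $y_k$ and $\beta_k$ by $\tau_1$, which preserves (10). The last display, (22) and Cauchy–Schwarz give (12). Multiplying (21) by $\tau_1$ gives

$$(1-\zeta)\sqrt D\le(1+\zeta)\operatorname{Av}\beta_k+o(\sqrt q).$$

Since $q\le2D/\varepsilon$, this implies (11). ∎
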